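\documentclass[12pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\renewcommand{\thesection}{\Roman{section}}
\renewcommand{\thesubsection}{\Alph{subsection}}
\newtheorem{theorem}{Theorem}
\newtheorem{axiom}{Axiom}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\pstar}{$^\star$}
\newcommand{\U}{\mathcal{U}}
\newcommand{\Cm}{\mathcal{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Do}{\Delta^{\circ}}

\title{Agreement, reservation of judgment,\\ and dictatorship under risk}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper asks which unanimous agreements a planner can respect when individuals have expected multi-utility preferences. Agreement on whether one lottery is better than, worse than, indifferent to, or incomparable with another gives ten Paretian axioms. We fix a single profile in which some pair of lotteries is incomparable for everyone, and individuals have definite, pairwise different risk attitudes on one triple of lotteries. Our main result determines exactly which collections of these axioms admit a social preorder that is not null, dictatorial, or inversely dictatorial. In particular, if the planner obeys the Pareto{\pstar} principle and compares whatever all individuals can compare, then one person's robust preferences over full-support lotteries always prevail. No independence, neutrality, or continuity condition is imposed on the planner. Keeping only the assumption on the triple, we also characterize the profiles at which a continuous planner can satisfy these two axioms without a dictator.
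\end{abstract}

\section{Introduction}

This paper examines how far a social planner can go in respecting unanimity among individuals who sometimes cannot compare risky prospects. Kurata and Nakamura (2026) observed that such individuals can agree in ways the Pareto principle does not recognize. Their \emph{Pareto{\pstar} principle} says that the planner should not find one policy at least as good as another when nobody does. It is compatible with the Pareto principle, and it leads to a version of Harsanyi's (1955) utilitarianism. This raises the question of whether the remaining forms of agreement can be respected as well.

Suppose that some individuals firmly prefer policy A to policy B and all the others firmly prefer B to A. They disagree about the ranking, but they agree that the policies can be ranked. \emph{Pareto Comparability} requires the planner to respect this kind of agreement: she may reserve judgment only if some individual does. When individual preferences are complete, Pareto{\pstar} and Pareto Comparability say just that the social preference is complete and weakly Paretian. Utilitarianism, maximin, and every other Bergson--Samuelson ordering then satisfy both.

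We show that one shared doubt changes the picture. Assume that individuals follow the expected multi-utility model and have definite, pairwise different risk attitudes on some triple of lotteries. \textbf{If there is a single pair of lotteries that no individual can compare, then every social preorder satisfying Pareto{\pstar} and Pareto Comparability has a dictator.} Here a dictator is a person whose strict preferences over full-support lotteries prevail whenever they are robust to small perturbations. This is Arrow's conclusion at one fixed profile, without independence of irrelevant alternatives or neutrality. The planner may use any interpersonal comparisons, and she need not satisfy continuity or the independence axiom of expected utility.

The reason is as follows. Change A slightly, in a way that nobody can evaluate, and call the result A$'$. The planner must rank both A and A$'$ against B, but may not rank them against each other. By transitivity, she treats them alike. Two changes that nobody can evaluate can add up to any sufficiently small change, including one that raises a person's stake in the conflict. Hence stakes cannot matter, and the planner must decide by who is on each side. Transitivity then singles out a dictator.

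This result is part of a complete classification. There are ten axioms of unanimous agreement on the comparison of two lotteries. Four of them pass reservations of judgment on to the planner, and two require her to settle conflicts. Under the same two assumptions, our main theorem shows that a collection of these axioms forces a null, dictatorial, or inversely dictatorial preorder if and only if it contains one axiom of each kind. So exactly two maximal collections escape. One is satisfied by the unanimity rule, and the other by utilitarianism with tie-breaking.

Section \ref{sec:model} sets out the model, and Section \ref{sec:main} proves the classification. Section \ref{sec:further} examines each of the two assumptions and gives analogous results outside expected utility. Section \ref{sec:lit} relates the results to earlier work.

\section{Model}\label{sec:model}

The individuals are those of Danan, Gajdos and Tallon (2015) and Kurata and Nakamura (2026). There is a finite outcome set $Z$ and a population $N=\{1,\dots,n\}$, $n\ge2$. Write $\Delta(Z)$ for the lotteries, $\Do$ for those with full support, and $V=\{x\in\R^Z\mid\sum_z x(z)=0\}$. Openness is always relative to $V$ or to the hyperplane containing $\Delta(Z)$.

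Individual $i$ has an expected multi-utility preference (Dubra, Maccheroni and Ok, 2004). It is given by a nonempty compact convex set $\U_i\subseteq\R^Z$ of nonconstant functions, with
\[
l\succsim_i l'\iff u\cdot(l-l')\ge0\ \text{ for all }u\in\U_i .
\]
We write $l\gg_i l'$, and say that $i$ \emph{robustly prefers} $l$, if all these inequalities are strict. On $\Do$ this relation is the interior of strict preference. It equals strict preference when $\succsim_i$ is complete. We write $u\approx u'$ if $u$ is a positive affine transformation of $u'$.

The planner's relation $\succsim_0$ is any \emph{preorder} on $\Delta(Z)$, that is, any reflexive and transitive relation. It is \emph{continuous} if its graph is closed. Each agent gives an ordered pair $(l,l')$ exactly one of four \emph{verdicts}: $\succ$, $\prec$, $\sim$, or $\bowtie$, the last meaning that neither lottery is weakly preferred.

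Individual $i$ is a \emph{dictator} if $l\gg_i l'$ implies $l\succ_0 l'$ for all $l,l'\in\Do$. She is an \emph{inverse dictator} if it implies $l'\succ_0 l$ instead. The planner is \emph{null} if she is indifferent among all lotteries in $\Do$.

We use two conditions on the profile. A \emph{common reservation} is a pair $(l,l')$ with $l\bowtie_i l'$ for all $i\in N$. A \emph{calibrating triple} consists of lotteries $p,q,r$ such that, for pairwise distinct $t_1,\dots,t_n\in[0,1]$,
\[
p\gg_i q\quad\text{and}\quad r\sim_i t_ip+(1-t_i)q\qquad\text{for all }i\in N .
\]
With $e=p-q$ and $g=r-q$, this says that
\begin{equation}\label{eq:cal}
u\cdot e>0\quad\text{and}\quad u\cdot g=t_i\,(u\cdot e)\qquad\text{for all }i\in N,\ u\in\U_i .
\end{equation}

Both conditions can hold with five outcomes and any number of individuals. It suffices to have three monetary prizes over which people have definite and different risk attitudes, and two other outcomes that nobody can rank. Both also hold if each $\U_i$ is the convex hull of $k_i\ge2$ functions and all these functions, together with the constant function, are linearly independent. In that case their values at a vector of $V$ can be prescribed freely. Such independence is generic when $|Z|>\sum_ik_i$.

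\section{Main Characterization}\label{sec:main}

Individuals agree about a pair when all their verdicts fall in a given set. Each nonempty proper subset $A$ of $\{\succ,\prec,\sim,\bowtie\}$ therefore defines an axiom.

\begin{axiom}[$A$-Agreement]
For all $l,l'\in\Delta(Z)$, if every individual's verdict on $(l,l')$ belongs to $A$, then so does the planner's.
\end{axiom}

Interchanging $\succ$ and $\prec$ in $A$ leaves the axiom unchanged, so there are ten \emph{agreement axioms}. We speak of a \emph{reservation axiom} if $A$ contains $\bowtie$ but not both strict verdicts. We speak of a \emph{decision axiom} if $A$ contains both strict verdicts but not $\bowtie$.

\begin{center}
\begin{tabular}{lll}
\hline
$A$ & Name or content & Kind\\ \hline
$\{\sim\}$ & Pareto Indifference & neither\\
$\{\succ\}$ & Weak Pareto & neither\\
$\{\succ,\sim\}$ & Pareto & neither\\
$\{\succ,\prec,\bowtie\}$ & indifferent only if someone is & neither\\
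$\{\bowtie\}$ & Pareto Incomparability & reservation\\
$\{\prec,\bowtie\}$ & Pareto{\pstar} & reservation\\
$\{\sim,\bowtie\}$ & takes a side only if someone does & reservation\\
$\{\prec,\sim,\bowtie\}$ & better only if better for someone & reservation\\
$\{\succ,\prec\}$ & takes a side if everyone does & decision\\
$\{\succ,\prec,\sim\}$ & Pareto Comparability & decision\\ \hline
\end{tabular}
\end{center}

A planner who copies one individual satisfies all ten. The main theorem says when something else is possible.

\begin{theorem}\label{thm:main}
Suppose that the profile has a calibrating triple and a common reservation. A collection of agreement axioms is satisfied by some preorder that is not null, dictatorial, or inversely dictatorial if and only if it does not contain both a reservation axiom and a decision axiom.
\end{theorem}

The proof studies conflicts between a coalition $S\subseteq N$ and its complement. Let
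\[
K_S=\Big\{x\in V\ \Big|\ u\cdot x>0\text{ for all }u\in\textstyle\bigcup_{i\in S}\U_i,\ \ u\cdot x<0\text{ for all }u\in\bigcup_{j\notin S}\U_j\Big\}
\]
and $P_S=\{(l,l')\in\Do\times\Do\mid l-l'\in K_S\}$. Since the utility sets are compact, $K_S$ is an open convex cone, and $K_{N\setminus S}=-K_S$. The set $P_S$ is open and convex, and it is nonempty exactly when $K_S$ is. We say that $S$ \emph{wins} if $P_S\ne\emptyset$ and $l\succ_0l'$ for all $(l,l')\in P_S$. We say that $S$ is \emph{settled} if $S$ or $N\setminus S$ wins.

The first lemma shows that a common reservation turns the planner into a voting rule. It does not need a calibrating triple.

\begin{lemma}\label{lem:vote}
Suppose that the profile has a common reservation and that the preorder $\succsim_0$ satisfies a reservation axiom and a decision axiom. Then either $\succsim_0$ is null, or every $S$ with $K_S\neq\emptyset$ is settled.
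\end{lemma}

\begin{proof}
We first claim that
\begin{equation}\label{eq:force}
\begin{gathered}
\text{if }(a,b),(a',b)\in P_S\text{ and }a\bowtie_ia'\text{ for all }i\in N,\\
\text{then }(a,b)\text{ and }(a',b)\text{ receive the same social verdict.}
\end{gathered}
\end{equation}
By the decision axiom, neither verdict is $\bowtie$. If they differ, then, after possibly interchanging $a$ and $a'$, we have $a\succsim_0b\succsim_0a'$ with at least one strict preference. Hence $a\succ_0a'$. The reservation axiom, applied to $(a,a')$ and to $(a',a)$, excludes this. Applying \eqref{eq:force} to $N\setminus S$ gives the same statement for changes in the second lottery.

Let $J$ be the set of $x\in V$ such that each $\U_i$ contains functions $u,u'$ with $u\cdot x>0>u'\cdot x$. It is an open cone, and it is nonempty because there is a common reservation. No individual can compare two lotteries whose difference lies in $J$.

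Fix $(l,l')\in P_S$ and open sets $O\ni l$, $O'\ni l'$ with $O\times O'\subseteq P_S$. Choose $w\in J$ so small that $l+w\in O$ and $l'+w\in O'$. For all $(a,b)\in O\times O'$ close enough to $(l,l')$, the vectors $l+w-a$ and $l'+w-b$ lie in $J$. By \eqref{eq:force}, the pairs
\[
(l,l'),\quad(l+w,l'),\quad(a,l'),\quad(a,l'+w),\quad(a,b)
\]
all receive the same verdict. The verdict is thus locally constant on the connected set $P_S$, and so it is constant there.

It remains to consider the case in which the verdict is $\sim$ on some nonempty $P_S$. Given $l\in\Do$, choose $x\in K_S$ with $l+x\in\Do$. Every $a$ near $l$ satisfies $(l+x,a)\in P_S$, so $a\sim_0l+x\sim_0l$. The indifference classes in $\Do$ are therefore open. Since $\Do$ is connected, $\succsim_0$ is null.
\end{proof}

We will repeatedly use the following \emph{subdivision argument}. Let $Q\subseteq\Do$ be open and convex, let $l,l'\in Q$, and let $l-l'=w_1+\dots+w_k$ with $w_j\in V$. Start at $l'$ and repeat the steps $w_1/s,\dots,w_k/s$ a total of $s$ times. This path ends at $l$ and stays within distance $\sum_j\|w_j\|/s$ of the segment from $l'$ to $l$. For large $s$ it lies in $Q$.

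The second lemma locates a pivotal group. We allow ties among the $t_i$ for later use.

\begin{lemma}\label{lem:pivot}
Let $e,g\in V$ and real numbers $t_1,\dots,t_n$ satisfy \eqref{eq:cal}. Suppose that $N$ wins and that $S(t)=\{i\mid t_i>t\}$ is settled for every $t\notin\{t_1,\dots,t_n\}$. Then there is $\tau\in\{t_1,\dots,t_n\}$ such that $l\succ_0l'$ whenever $l,l'\in\Do$ and $l\gg_il'$ for all $i$ with $t_i=\tau$.
\end{lemma}

\begin{proof}
For small $t$, the coalition $S(t)=N$ wins. For large $t$, the coalition $S(t)=\emptyset$ does not. Hence there is $\tau\in\{t_1,\dots,t_n\}$ such that $S^+=\{i\mid t_i\ge\tau\}$ wins and $\{i\mid t_i>\tau\}$ does not. The latter is settled, so $S^-=\{i\mid t_i\le\tau\}$ wins.

Let $f=g-\tau e$. For $u\in\U_i$ we have $u\cdot f=(t_i-\tau)(u\cdot e)$. Take $l,l'$ as in the statement and put $x=l-l'$. By compactness of the utility sets, for large $M$,
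\[
\tfrac12x+Mf\in K_{S^+}\qquad\text{and}\qquad\tfrac12x-Mf\in K_{S^-}.
\]
These vectors sum to $x$. Subdivision gives a path in $\Do$ from $l'$ to $l$ whose steps lie alternately in $K_{S^+}$ and $K_{S^-}$. Each step is a strict social improvement, so $l\succ_0l'$.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{thm:main}]
``If'' part. Suppose first that the collection contains no decision axiom. Consider the unanimity rule, under which $l\succsim_0l'$ exactly when $l\succsim_il'$ for all $i$. Its verdict is that of some individual, unless both strict verdicts occur among the individuals, in which case it is $\bowtie$. So it can violate only decision axioms. It agrees with everyone on the nonempty set $P_N$, and hence is neither null nor inversely dictatorial. For $j\ne i$ and $t$ strictly between $t_i$ and $t_j$, individuals $i$ and $j$ robustly disagree about the direction $g-te$. So there is no dictator.

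Suppose next that the collection contains no reservation axiom. Choose $u_i$ in the relative interior of $\U_i$, so that $l\succ_il'$ implies $u_i\cdot(l-l')>0$. Let $v_0=\sum_i\alpha_iu_i$ with all $\alpha_i>0$. As the weights vary, $t_0=(v_0\cdot g)/(v_0\cdot e)$ ranges over an open interval, so we may assume $t_0\notin\{t_1,\dots,t_n\}$. Let $v_1,\dots,v_k$ be a basis of the span of $\bigcup_i\U_i$. Let $\succsim^L$ rank lotteries lexicographically by $(v_0\cdot l,v_1\cdot l,\dots,v_k\cdot l)$.

This ordering is indifferent exactly when everyone is. It strictly prefers $l$ when everyone weakly prefers $l$ and someone does so strictly. Its verdict is therefore that of some individual, unless somebody's verdict is $\bowtie$, in which case it is strict. So it can violate only reservation axioms. It agrees with everyone on $P_N$. For $t$ strictly between $t_0$ and $t_i$, it reverses the robust preference of $i$ in the direction $g-te$. Hence it is not null, inversely dictatorial, or dictatorial.

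``Only-if'' part. Let $\succsim_0$ satisfy an axiom of each kind, and suppose that it is not null. For $t\notin\{t_1,\dots,t_n\}$ we have $g-te\in K_{S(t)}$. By Lemma \ref{lem:vote}, every such $S(t)$, including $N$, is settled. If $N$ wins, Lemma \ref{lem:pivot} yields a dictator, because the $t_i$ are distinct. Otherwise $N$ wins for the reverse of $\succsim_0$, and Lemma \ref{lem:pivot} yields an inverse dictator.
\end{proof}

Pareto{\pstar} and Pareto Comparability together imply that $N$ wins. This gives the first statement below. The second shows that, under continuity, the restrictions to full support and robust preference disappear.

\begin{corollary}\label{cor:dict}
Suppose that the profile has a calibrating triple and a common reservation, and let $\succsim_0$ be a preorder satisfying Pareto{\pstar}.
\begin{enumerate}
\item If $\succsim_0$ satisfies Pareto Comparability, then it has a dictator.
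\item If $\succsim_0$ is continuous, then it satisfies Pareto Comparability if and only if there is $i\in N$ such that $l\succsim_il'$ implies $l\succsim_0l'$ for all $l,l'\in\Delta(Z)$.
\end{enumerate}
\end{corollary}

\begin{proof}
Only necessity in the second statement needs an argument. Let $i$ be the dictator, let $c$ be the uniform lottery, and suppose $l\succsim_il'$. For small $\varepsilon>0$,
\begin{equation}\label{eq:limit}
(1-2\varepsilon)l+\varepsilon c+\varepsilon p\ \gg_i\ (1-2\varepsilon)l'+\varepsilon c+\varepsilon q ,
\end{equation}
and both lotteries have full support. The planner prefers the first. Letting $\varepsilon\to0$ gives $l\succsim_0l'$.
\end{proof}

Transitivity cannot be weakened to acyclicity. Declare $l$ weakly better than $l'$ if everyone is indifferent, or if $l\succ^Ll'$ and $l\succ_il'$ for some $i$. The verdict of this relation is always that of some individual, so all ten axioms hold. Its strict part is contained in $\succ^L$, so it has no strict cycle and no dictator.

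\section{Further Results}\label{sec:further}

We now concentrate on Pareto{\pstar} and Pareto Comparability, and call a preorder \emph{admissible} if it satisfies both. The proofs are in the Appendix.

\subsection{Profiles without a Common Reservation}

Utilitarianism is admissible when everyone has complete preferences, whereas Corollary \ref{cor:dict} leaves only dictatorship. The next theorem locates the boundary between these cases. Let $\Cm$ be the set of functions that are utilitarian for \emph{every} combination of individual utility functions:
\[
\Cm=\bigcap_{(u_1,\dots,u_n)\in\prod_i\U_i}\Big\{\sum_{i\in N}\alpha_iu_i+\beta\ \Big|\ \alpha\in\R^n_+\setminus\{\mathbf0\},\ \beta\in\R\Big\}.
\]
This set is empty if there is a common reservation.

\begin{theorem}\label{thm:exact}
Suppose that the profile has a calibrating triple.
\begin{enumerate}
\item If $\Cm=\emptyset$, then every admissible preorder has a dictator.
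\item A continuous admissible preorder without a dictator exists if and only if there is $u\in\Cm$ such that $u\not\approx u'$ for all $u'\in\bigcup_i\U_i$. In that case, the expected utility preference associated with $u$ is such a preorder.
\end{enumerate}
\end{theorem}

Thus, at these profiles, a continuous planner can avoid dictatorship exactly when a utilitarian with one utility function can. Neither inequality aversion nor social incompleteness enlarges the set of such profiles.

When each person cares only about her own outcome, we can describe all continuous admissible preorders. Let $H$ be the set of individuals with complete preferences, and let $u_h\in\U_h$ represent $\succsim_h$ for $h\in H$.

\begin{proposition}\label{prop:private}
Suppose that $Z=\prod_iZ_i$, that each $u\in\U_i$ depends only on $z_i$, and that some lotteries $p,q$ satisfy $p\gg_iq$ for all $i$. A continuous preorder is admissible if and only if one of the following holds:
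\begin{enumerate}
\item it equals $\succsim_i$ for some $i\notin H$;
\item $H\ne\emptyset$ and it is represented by $l\mapsto W\big((u_h\cdot l)_{h\in H}\big)$, where $W$ is continuous and increases strictly when all its arguments do.
\end{enumerate}
\end{proposition}

In this environment, a person who ever reserves judgment either determines the whole social preference or has no influence on it.

\subsection{The Role of the Calibrating Triple}

A calibrating triple involves exact indifference. If it holds only approximately, so does dictatorship, with an error of the same order.

\begin{proposition}\label{prop:robust}
Let $(\bar\U_i)_{i\in N}$ have a calibrating triple. There are $c,\bar\varepsilon>0$ with the following property. Let $0<\varepsilon\le\bar\varepsilon$, let $(\U_i)_{i\in N}$ have a common reservation, and let each member of $\U_i$ lie within distance $\varepsilon$ of $\bar\U_i$. Then, for every preorder admissible at $(\U_i)_{i\in N}$, there is $i\in N$ such that $l\succ_0l'$ whenever $l,l'\in\Do$ and
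\[
\bar u\cdot(l-l')>c\,\varepsilon\,\|l-l'\|\quad\text{for all }\bar u\in\bar\U_i .
\]
\end{proposition}

For example, let $\bar u_1,\dots,\bar u_n$ represent distinct expected utility preferences that agree strictly on some direction $e\in V$. Such a profile has a calibrating triple: take $g$ generic near $e/2$ and scale both vectors down. If $|Z|\ge n+2$, some nonzero vector in $V$ is orthogonal to every $\bar u_i$. Replacing each $\bar u_i$ by a ball of radius $\varepsilon$ then creates a common reservation. So all utilitarian weights are admissible at $\varepsilon=0$, while only approximate dictatorships are admissible at small $\varepsilon>0$.

The assumption cannot be dropped altogether. Let $n=3$ and $Z=\{z^*,z_*,z_1,z_2,z_3,z_4\}$. Let $\U_i$ be the convex hull of the four functions with
\[
u(z^*)=u(z_i)=1,\quad u(z_j)=-1,\quad u(z_k)=u(z_*)=0,\quad u(z_4)=\pm1,
\]
where $(j,k)$ lists the other two individuals in either order. Then $z^*\gg_iz_*$ and $z_4\bowtie_iz_*$ for all $i$. For $x=l-l'$ put $\mu=x(z^*)-|x(z_4)|$, and let $l\succsim_0l'$ mean $\mu\ge0$. This is an expected multi-utility preference.

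Individual $i$ weakly prefers $l$ exactly when $\mu+x(z_i)-x(z_j)\ge0$ for both $j\ne i$. If $\mu\ge0$, an individual with the largest $x(z_i)$ does so, which gives Pareto{\pstar}. If two individuals weakly prefer $l$, adding their inequalities gives $\mu\ge0$. So the planner follows every majority, which gives Pareto Comparability. Finally, $(1,-5,2,2,0,0)\in K_{\{1,2\}}$, so individual 3 is not a dictator. By symmetry, nobody is. We do not determine which voting rules are feasible at a general profile without a calibrating triple.

\subsection{Beyond Expected Utility}

The argument of Lemma \ref{lem:vote} is not tied to lotteries. The agreement axioms, and hence admissibility, make sense on any set of alternatives. We first consider allocations of $L$ commodities, where $a>b$ means that bundle $a$ is larger in every coordinate.

\begin{proposition}\label{prop:goods}
Let the alternatives be the allocations in $(\R^L_{++})^n$. Suppose that each individual ranks them by a continuous preorder $\succsim_i$ on her own bundles, that $a>b$ implies $a\succ_ib$, and that every bundle is a limit of bundles she cannot compare with it. Then, for every admissible preorder, there is $i\in N$ such that $x\succ_0y$ whenever $(x_i,y_i)$ is in the interior of $\succ_i$. The continuous admissible preorders are exactly the $n$ individual preferences.
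\end{proposition}

In Arrow's finite setting, a dictator over the unanimously comparable pairs appears at almost every profile.

\begin{proposition}\label{prop:finite}
Fix $n$, and draw $n$ partial orders on a set of $m$ labeled alternatives independently and uniformly. With probability tending to one as $m\to\infty$, the profile has the following property. For every admissible preorder, there is an individual with whom it coincides on all pairs that every individual can compare.
\end{proposition}

\section{Related Literature}\label{sec:lit}

Harsanyi's (1955) theorem was extended to expected multi-utility preferences by Danan, Gajdos and Tallon (2015), and to discontinuous preferences and infinite populations by McCarthy, Mikkola and Thomas (2019). Kurata and Nakamura (2026) characterized Pareto{\pstar} under risk and derived an implication of Pareto Incomparability. These are representation theorems, in which a planner who ranks lotteries satisfies the independence axiom, and they all leave room for compromise. Theorem \ref{thm:main} covers all ten agreement axioms and all social preorders, and identifies where that room ends.

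The closest impossibility is that of Kurata and Nakamura (2025) under ambiguity. With Bewley preferences for all agents and linearly independent tastes, Pareto and Pareto{\pstar} imply that either there is a dictator or only individuals sharing a single prior receive weight. Proposition \ref{prop:private} has a similar form, and $\Cm$ is the counterpart of the set of priors in their Corollary 3. Their impossibility arises from spurious unanimity between beliefs and tastes. It has no analogue under risk, where the unanimity rule satisfies both axioms. Ours arises with objective probabilities, and it places no functional form on the planner.

The three cases in Theorem \ref{thm:main} are those of Wilson's (1972) version of Arrow's (1951) theorem. Arrovian results for incomplete relations include Weymark (1984), Pini et al.\ (2009), and Endriss and Grandi (2017), whose groundedness condition corresponds to Pareto{\pstar}. These results use independence conditions across profiles. The single-profile theorems of Kemp and Ng (1976), Parks (1976), and Roberts (1980) instead assume a form of neutrality: pairs that individuals rank in the same way must be ranked in the same way by society. Samuelson (1977) objected that this assumption simply forbids weighing gains against losses. Lemma \ref{lem:vote} derives neutrality on robust conflicts from axioms that his welfare functions satisfy whenever individuals have complete preferences.

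Principles resembling our reservation axioms are known to conflict with other requirements. Nebel (2020) showed this for the person-affecting restriction and impartiality, and Lederman (2023) for negative dominance and the independence axiom. We assume neither impartiality nor independence for the planner.

Two ingredients of our proof are classical. Observation \eqref{eq:force} is the forcing rule for transitive orientations of graphs (Gallai, 1967). The search for a pivotal individual in Lemma \ref{lem:pivot} follows Barber\`a (1980). The new step is that one common reservation lets forcing spread over all robust conflicts between two given camps, so that it does the work of independence of irrelevant alternatives.

\section*{APPENDIX}
\renewcommand{\thesubsection}{A.\arabic{subsection}}
\setcounter{subsection}{0}

\subsection{Proof of Theorem \ref{thm:exact}}

Let $D$ be the set of $x\in V$ such that each $\U_i$ contains some $u$ with $u\cdot x>0$. Pareto{\pstar} says that $l-l'\in D$ implies $l'\not\succsim_0l$. Let $E$ be the set of sums of one or more elements of $D$. Since $D$ is an open cone, $E$ is an open convex cone.

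\begin{lemma}\label{lem:drift}
Suppose that $K_N\neq\emptyset$.
\begin{enumerate}
\item[(a)] A function belongs to $\Cm$ if and only if it is positive on $D$. Moreover, $E=\{x\in V\mid u\cdot x>0\text{ for all }u\in\Cm\}$.
\item[(b)] Let $\succsim_0$ be admissible. Then $N$ wins. If $\emptyset\ne K_S\subseteq E$, and either $E=V$ or $\succsim_0$ is continuous, then $S$ and $N\setminus S$ are settled.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) If $x\in D$, some combination has $u_i\cdot x>0$ for all $i$. So every $u\in\Cm$ has $u\cdot x>0$. Conversely, let $u$ be positive on $D$, and fix a combination $(u_i)_{i\in N}$ and a vector $e\in K_N$. If $x\in V$ and $u_i\cdot x\ge0$ for all $i$, then $x+\varepsilon e\in D$ for all $\varepsilon>0$, so $u\cdot x\ge0$. Farkas' lemma gives $u=\sum_i\alpha_iu_i+\beta$ with $\alpha\ge\mathbf0$, and $\alpha\ne\mathbf0$ because $u\cdot e>0$.

It follows that the members of $\Cm$ are positive on $E$. If $x\notin E$, separating $x$ from the open convex cone $E$ gives a function $u$ that is positive on $E$ and has $u\cdot x\le0$. This $u$ belongs to $\Cm$.

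(b) If $(l,l')\in P_N$, then the planner can compare the two lotteries and $l'\not\succsim_0l$. So $N$ wins. Next we show that, for every coalition $T$,
\begin{equation}\label{eq:drift}
(a,b),(a',b)\in P_T,\quad a'-a\in E,\quad a\succsim_0b\quad\Longrightarrow\quad a'\succ_0b .
\end{equation}
By subdivision, there is a path from $a$ to $a'$ in the open convex set $\{c\mid(c,b)\in P_T\}$ that has at least one step and has all its steps in $D$. Consider a step from $c$ to $c'$ with $c\succsim_0b$. If $b\succsim_0c'$, then $c\succsim_0c'$, contrary to Pareto{\pstar}. Pareto Comparability therefore gives $c'\succ_0b$, and \eqref{eq:drift} follows by induction.

Suppose that $E=V$. Taking $a'=a$ in \eqref{eq:drift} shows that the verdict is strict throughout $P_S$. By \eqref{eq:drift} for $T=S$ and $T=N\setminus S$, it does not change when one lottery is changed and the pair remains in $P_S$. So it is locally constant on $P_S$, and hence constant.

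Suppose instead that $\succsim_0$ is continuous. Assume that $l\sim_0l'$ for some $(l,l')\in P_S$, and let $c=(l+l')/2$. Then $l-c=c-l'\in K_S\subseteq E$. Applying \eqref{eq:drift} to $(l',l),(c,l)\in P_{N\setminus S}$ gives $c\succ_0l$, so $c\succ_0l'$. Applying it to $(c,l'),(l,l')\in P_S$ then gives $l\succ_0l'$, a contradiction. Hence $P_S$ is the disjoint union of the relatively closed sets on which $l\succsim_0l'$ and on which $l'\succsim_0l$. By connectedness, one of them is empty.
\end{proof}

If $\Cm=\emptyset$, then $E=V$. Lemmas \ref{lem:drift} and \ref{lem:pivot} give the first statement of the theorem. We turn to the second.

``If'' part. The expected utility preference associated with $u$ is complete and continuous. It satisfies Pareto{\pstar} by Lemma \ref{lem:drift}(a). Suppose that $i$ is a dictator. By \eqref{eq:limit}, we have $u\cdot x\ge0$ for every $x\in V$ on which all members of $\U_i$ are nonnegative. The restrictions to $V$ of the members of $\U_i$ form a compact convex set not containing zero, so they generate a closed convex cone. By separation, this cone contains the restriction of $u$, which is nonzero. Hence $u\approx u'$ for some $u'\in\U_i$, a contradiction.

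``Only-if'' part. Suppose that each member of $\Cm$ is a positive affine transformation of a member of $\bigcup_i\U_i$. By the first statement, we may assume $\Cm\neq\emptyset$. The continuous function $u\mapsto(u\cdot g)/(u\cdot e)$ maps the convex set $\Cm$ into $\{t_1,\dots,t_n\}$, so it equals some $t_k$ throughout. Thus each member of $\Cm$ is a positive affine transformation of a member of $\U_k$. By Lemma \ref{lem:drift}(a), $K_S\subseteq E$ whenever $k\in S$. For a continuous admissible preorder, Lemma \ref{lem:drift}(b) now shows that every $S$ with $K_S\ne\emptyset$ is settled. Lemma \ref{lem:pivot} yields a dictator. \qed

\subsection{Proof of Proposition \ref{prop:private}}

``If'' part. Each individual preference is admissible. A preorder of the second type is complete. If no individual weakly prefers $l$ to $l'$, then $u_h\cdot l'>u_h\cdot l$ for all $h\in H$, so $l'\succ_0l$.

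``Only-if'' part. The marginals of a vector in $V$ can be prescribed freely, provided that each sums to zero. Let $e=p-q$, with marginals $e_i$. Put $t_h=0$ for $h\in H$, and give the other individuals distinct positive numbers $t_i$. Let $g\in V$ have marginals $t_ie_i$. Then \eqref{eq:cal} holds.

Choose $w\in V$ whose marginal is zero for $h\in H$ and, for $i\notin H$, is the difference of two marginals that $i$ cannot compare. If $u_h\cdot x>0$ for all $h\in H$, then $\frac12x\pm Mw\in D$ for large $M$, so $x\in E$. Thus $K_S\subseteq E$ whenever $H\subseteq S$. For each $t\notin\{t_1,\dots,t_n\}$, either $S(t)$ or its complement contains $H$. Lemmas \ref{lem:drift} and \ref{lem:pivot} therefore give a nonempty group $B$, equal to $H$ or to a singleton outside $H$, whose unanimous robust preferences on $\Do$ are strict social preferences.

By the argument of \eqref{eq:limit}, for arbitrary lotteries, $l\succsim_jl'$ for all $j\in B$ implies $l\succsim_0l'$. In particular, lotteries with the same marginals for the members of $B$ are socially indifferent. Moreover, if $l\gg_jl'$ for all $j\in B$, take $a,b\in\Do$ close to $(2l+l')/3$ and $(l+2l')/3$. Then $l\succsim_0a\succ_0b\succsim_0l'$.

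Suppose that $B=\{i\}$ with $i\notin H$, and that $l\succsim_0l'$ but $l\not\succsim_il'$. Replace the other marginals of $l$ by those of $q$, and the other marginals of $l'$ by those of $p$. The social verdict is unchanged, yet nobody weakly prefers the first lottery. This contradicts Pareto{\pstar}, so $\succsim_0$ equals $\succsim_i$.

Suppose that $B=H$. Given two lotteries, replace their marginals outside $H$ by those of $q$. Everyone can compare the resulting pair, so $\succsim_0$ is complete. A continuous complete preorder on $\Delta(Z)$ has a continuous representation (Debreu, 1954). This representation is constant on the fibers of $\pi(l)=(u_h\cdot l)_{h\in H}$, so it equals $W\circ\pi$ for some $W$ on the range of $\pi$. Since $\pi$ is continuous and $\Delta(Z)$ is compact, $W$ is continuous. It has the stated monotonicity because unanimous robust preferences of $H$ are strict social preferences. \qed

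\subsection{Proof of Proposition \ref{prop:robust}}

Let $e,g$ and $t_1<\dots<t_n$ satisfy \eqref{eq:cal} for $(\bar\U_i)_{i\in N}$, after relabeling. Put $f_i=g-t_ie$. Choose $M$ such that $M|\bar u\cdot f_i|\ge\|\bar u\|+1$ for all $j\ne i$ and $\bar u\in\bar\U_j$, and let $c=1+2M\max_i\|f_i\|$. Fix numbers $s_0<t_1<s_1<\dots<t_n<s_n$. Take $\bar\varepsilon\le1/c$ so small that, at every profile in the statement, $g-s_ke\in K_{\{k+1,\dots,n\}}$ for $k=0,\dots,n$.

At such a profile $N$ wins, so all these coalitions are settled by Lemma \ref{lem:vote}. As in Lemma \ref{lem:pivot}, there is $i$ such that $\{i,\dots,n\}$ and $\{1,\dots,i\}$ both win. Let $x=l-l'$ satisfy the displayed inequality for this $i$, and put $y_\pm=\frac12x\pm M\|x\|f_i$. Then $\|y_\pm\|\le c\|x\|/2$. Moving a utility function by at most $\varepsilon$ therefore changes its value at $y_\pm$ by at most $c\varepsilon\|x\|/2\le\|x\|/2$.

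For $j\ne i$ and $\bar u\in\bar\U_j$, the number $\bar u\cdot y_\pm$ has the sign of $\pm(t_j-t_i)$ and absolute value at least $\|x\|$. For $\bar u\in\bar\U_i$, it equals $\bar u\cdot x/2>c\varepsilon\|x\|/2$. All these signs survive the perturbation. Hence $y_+\in K_{\{i,\dots,n\}}$ and $y_-\in K_{\{1,\dots,i\}}$, and subdivision gives $l\succ_0l'$. \qed

\subsection{Proof of Proposition \ref{prop:goods}}

Write $a\gg_ib$ if $a'\succsim_ib'$ for some $a'<a$ and $b'>b$. By monotonicity, this relation is the interior of $\succ_i$, and it contains all pairs with $a>b$. It is preserved when $a$ rises or $b$ falls. So any two of its pairs can be joined inside it, by segments, to a common pair. Define $P_S$ as the set of $(x,y)$ with $x_i\gg_iy_i$ for $i\in S$ and $y_j\gg_jx_j$ for $j\notin S$. It is a product of nonempty open connected sets, and so it has the same properties.

The set of pairs that nobody can compare is open, by continuity of the individual preferences. Each allocation forms such a pair with allocations arbitrarily close to it. Using these in place of $l+w$ and $l'+w$, the proof of Lemma \ref{lem:vote} shows that the social verdict is constant on $P_S$. It cannot be $\sim$. Otherwise, for $(x,y)\in P_S$ and a nearby $x'$ that nobody can compare with $x$, we would have $x\sim_0y\sim_0x'$, contrary to Pareto{\pstar}. Thus every coalition is settled, and $N$ wins. As before, there is $i$ such that $\{i,\dots,n\}$ and $\{1,\dots,i\}$ both win.

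Let $x_i\gg_iy_i$, and choose $z_i$ slightly below $x_i$, so that $x_i\gg_iz_i\gg_iy_i$. Choose $z_j$ below both $x_j$ and $y_j$ for $j>i$, and above both for $j<i$. Then $(x,z)\in P_{\{i,\dots,n\}}$ and $(z,y)\in P_{\{1,\dots,i\}}$, so $x\succ_0y$.

If $\succsim_0$ is continuous, taking limits shows that $x_i\succsim_iy_i$ implies $x\succsim_0y$. The social verdict then depends only on the bundles of $i$. If $x\succsim_0y$ but $x_i\not\succsim_iy_i$, change the other bundles so that everyone else strictly prefers $y$. This contradicts Pareto{\pstar}. So $\succsim_0$ is the preference of $i$. Conversely, each individual preference is continuous and admissible. \qed

\subsection{Proof of Proposition \ref{prop:finite}}

A \emph{layered structure} is a partition of the alternatives into bottom, middle, and top layers, each of size at least $m/5$, together with an order of the following form. Distinct alternatives in one layer are incomparable. Every top alternative is above every bottom one. Each middle alternative is above an arbitrary set of bottom alternatives and below an arbitrary set of top ones. The proportion of labeled partial orders that come from a layered structure tends to one (Kleitman and Rothschild, 1975; see also Compton, 1988).

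In a uniformly drawn layered structure, given the partition, the relations between adjacent layers are independent fair coin flips. With probability tending to one, every middle alternative has something above and something below it. Distinct structures with this property give distinct orders. It therefore suffices to prove the claim for $n$ independent uniform layered structures.

The \emph{type} of an alternative is the list of its $n$ layers. Given the layer sizes, the partitions are independent and uniform. So, with probability tending to one, each of the $3^n$ types has at least $m/6^n$ members. Consider the following \emph{extension property}: for any two alternatives, any type, and any prescription of the at most $2n$ coin flips between those two and an alternative of that type, some third alternative of that type fits the prescription. Given such partitions, it fails with probability at most
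\[
m^2\,3^n\,4^n\,(1-4^{-n})^{m/6^n-2},
\]
which tends to zero. Assume that it holds, and let $\succsim_0$ be admissible.

Let $P_S$ consist of the pairs $(x,y)$ with $x\succ_iy$ for $i\in S$ and $y\succ_jx$ for $j\notin S$. Let $\theta_S$ be the type that is top for the members of $S$ and bottom for the others. Take $(x,y)\in P_S$. For $i\in S$, the alternative $x$ is not bottom and $y$ is not top, and the reverse holds outside $S$. The extension property therefore gives $x'$ of type $\theta_S$ such that $(x',y)\in P_S$ and nobody can compare $x'$ with $x$. Likewise, it gives $y'$ of type $\theta_{N\setminus S}$ such that $(x',y')\in P_S$ and nobody can compare $y'$ with $y$. By \eqref{eq:force}, the pairs $(x,y)$, $(x',y)$, and $(x',y')$ receive the same verdict. It is strict, since otherwise $x\sim_0x'$.

Every pair of types $(\theta_S,\theta_{N\setminus S})$ lies in $P_S$, and nobody can compare distinct alternatives of the same type. By \eqref{eq:force} again, all these pairs receive one verdict. So the verdict is constant and strict on $P_S$.

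Any $n$ linear orders on three labels are realized by some triple of alternatives: assign layers according to rank and use the extension property. In particular, every $P_S$ is nonempty. Since $N$ wins, there is $i$ such that $\{i,\dots,n\}$ and $\{1,\dots,i\}$ both win. Given $S\ni i$, take a triple with $(x,y)\in P_S$ and $x\succ_iz\succ_iy$, in which $z$ is last for all $j>i$ and first for all $j<i$. Then $x\succ_0z\succ_0y$, so $S$ wins. Hence the planner agrees with $i$ on every pair that all individuals can compare. \qed

\end{document}
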